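# A short convergence proof for a Dai–Liao conjugate gradient method for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem of Waziri, Ahmed and Sabi'u (Arab. J. Math. 9:443–457, 2020) for their Dai–Liao method with a modified secant equation. We use two of their hypotheses: a lower bound on the step length, and a bounded, uniformly positive definite Jacobian on a convex set containing the iterates. A rescaling of the secant pair removes the need for eigenvalues, for any estimate of the secant correction, and for summation of the line search inequalities. The same argument shows that the convergence is linear. An example shows that it is not enough for the convex set to contain only the initial level set.

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

Consider the system

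$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Conjugate gradient (CG) methods for (1) store only a few vectors. They take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2}$$

where $F_k=F(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$, the parameter of Dai and Liao [5] is

$$\beta_k=\frac{(y_{k-1}-ts_{k-1})^TF_k}{d_{k-1}^Ty_{k-1}},\qquad t\ge0. \tag{3}$$

In unconstrained optimization, where $F$ is a gradient, the choice of $t$ has been studied at length; see [1,3]. Hager and Zhang [6] took $t=2\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ and proved sufficient descent by completing a square. For strongly convex functions, they then obtained convergence from a bound $\|d_k\|\le C\|F_k\|$ and a summation of the line search inequalities. Dai and Kou [4] studied a related family, and Narushima and Yabe [8] extended the Hager–Zhang approach to modified secant equations. Babaie-Kafaki and Ghanbari [2] derived the two-parameter formula for $t$ used below by an eigenvalue analysis.

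Waziri, Ahmed and Sabi'u [9] combined this formula with a secant correction based on [10,11] and the line search of Li and Fukushima [7]. Their main result [9, Theorem 3.8] is that $\|F_k\|\to0$ under a condition on the step lengths. The proof computes the spectrum of the symmetrized direction matrix and sums the line search inequalities. It also bounds, in turn, the secant correction, the corrected vector, the parameter $t$ and the direction.

Here we prove this theorem from one lemma. The direction does not depend on the lengths of the two vectors in the secant pair, and the correction cannot increase the angle between them. The size of the correction is therefore irrelevant. The step lengths then stay away from zero, so the line search inequality itself becomes a contraction. The completed square and the aim of bounding $\|d_k\|/\|F_k\|$ are taken from [6]. The savings over that argument come from the rescaling and the contraction.

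One hypothesis of [9] needs interpretation. The Jacobian is controlled there on a convex set containing a set $\Phi$, which is never defined but is used as a set containing the iterates. We read it in that way. If $\Phi$ is instead taken to be the initial level set, the statement is false, and our proof covers exactly the runs for which it is true (Remark 3.4).

All norms are Euclidean. Section 2 recalls the method, and Sect. 3 contains the proof. Section 4 gives the example concerning $\Phi$, which the proof does not use. Section 5 concludes.

## 2 The method and its algorithm

Fix $\phi\ge0$, $\xi\ge\frac14$ and $\gamma<0$, and let $f_k=\frac12\|F_k\|^2$. The corrected secant vector of [9] is

$$z_k=y_k+\rho_ks_k,\qquad \rho_k=2\phi\,\frac{\max\{\vartheta_k,0\}}{\|s_k\|^2},\qquad \vartheta_k=2(f_k-f_{k+1})+s_k^T(F_k+F_{k+1}). \tag{4}$$

This is [9, (24)] with $\mu_k=s_k$, the choice made in both the analysis and the experiments of that paper. Our proof uses only that $\rho_k\ge0$.

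For vectors $u,s,z$ with $s^Tz\ne0$, put

$$t(s,z)=\xi\frac{\|z\|^2}{s^Tz}-\gamma\frac{s^Tz}{\|s\|^2},\qquad D(u;s,z)=-u+\frac{(z-t(s,z)s)^Tu}{s^Tz}\,s. \tag{5}$$

Since $s_{k-1}=\alpha_{k-1}d_{k-1}$, the direction [9, (49)] is $d_k=D(F_k;s_{k-1},z_{k-1})$. For nonzero scalars $a,b$, we have $t(as,bz)=(b/a)\,t(s,z)$, and hence

$$D(u;as,bz)=D(u;s,z). \tag{6}$$

**Algorithm 2.1** (ADLCG [9])

**Step 1** Choose $x_0\in\mathbb R^n$, $r\in(0,1)$, $\sigma_1,\sigma_2>0$ and positive numbers $\eta_k$ with $\sum_k\eta_k<\eta<\infty$. Set $k=0$.

**Step 2** If $F_k=0$, stop. Otherwise let $d_k=-F_0$ if $k=0$, and $d_k=D(F_k;s_{k-1},z_{k-1})$ if $k\ge1$.

**Step 3** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\alpha^2\|F_k\|^2-\sigma_2\alpha^2\|d_k\|^2. \tag{7}$$

**Step 4** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

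Step 3 is finite because $F$ is continuous and $\eta_k\|F_k\|^2>0$. We have set the stopping tolerance to zero and, as in [9], we study an infinite sequence $\{x_k\}$ generated by the algorithm. In particular, $s_k\neq0$ for all $k$.

## 3 Convergence analysis

We need only the following part of the hypotheses of [9].

**Assumption 3.1** There are an open convex set $\Phi_1$, containing $x_k$ for all large $k$, and constants $m_2\ge m_1>0$ such that

$$\|F'(x)\|\le m_2,\qquad h^TF'(x)h\ge m_1\|h\|^2\qquad(x\in\Phi_1,\ h\in\mathbb R^n).$$

Write $\kappa=m_2/m_1\ge1$, $T=\xi\kappa^2+|\gamma|$ and $C=1+\kappa+T$.

**Lemma 3.2** *Under Assumption 3.1, for all large $k$,*

$$\|d_k\|\le C\|F_k\|\qquad\text{and}\qquad -F_k^Td_k\ge\frac{|\gamma|}{T}\|F_k\|^2. \tag{8}$$

*Proof* Let $x_{k-1},x_k\in\Phi_1$. Write $u=F_k$ and omit the index $k-1$ from $s,y,z,\rho$. From $y=\int_0^1F'(x_{k-1}+\tau s)s\,d\tau$ we get $\|s\|\|y\|\le m_2\|s\|^2\le\kappa\,s^Ty$. As $\rho\ge0$, it follows that $s^Tz>0$ and

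$$\|s\|\|z\|\le\kappa\,s^Ty+\rho\|s\|^2\le\kappa\,s^Tz.$$

By (6), we may multiply $s$ and $z$ by positive numbers so that $\|s\|=s^Tz=1$. Then $\|z\|\le\kappa$, and (5) becomes

$$d_k=-u+(z^Tu-t\,s^Tu)\,s,\qquad t=\xi\|z\|^2+|\gamma|\le T.$$

The triangle inequality gives $\|d_k\|\le C\|u\|$. Completing the square in $s^Tu$, and then using $\xi\ge\frac14$, gives

$$-u^Td_k=\|u\|^2-(z^Tu)(s^Tu)+t(s^Tu)^2\ge\|u\|^2-\frac{(z^Tu)^2}{4t}\ge\frac{t-\frac14\|z\|^2}{t}\,\|u\|^2\ge\frac{|\gamma|}{T}\|u\|^2.\qquad\square$$

**Theorem 3.3** *Let $\{x_k\}$ be generated by Algorithm 2.1 and let Assumption 3.1 hold. Suppose that, for some $c>0$ and all $k>0$,*

$$\alpha_k\ge c\,\frac{|F_k^Td_k|}{\|d_k\|^2}. \tag{9}$$

*Then $\|F_k\|\to0$ Q-linearly, and $\{x_k\}$ converges R-linearly to a solution of (1).*

*Proof* By (8) and (9), $\alpha_k\ge\bar\alpha:=c|\gamma|/(TC^2)>0$ for all large $k$. Since $\eta_k\to0$, inequality (7) gives, for all large $k$,

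$$\|F_{k+1}\|^2\le(1+\eta_k-\sigma_1\bar\alpha^2)\|F_k\|^2\le\left(1-\tfrac12\sigma_1\bar\alpha^2\right)\|F_k\|^2.$$

Thus $\|F_k\|\to0$ Q-linearly. Eventually $\|x_{k+1}-x_k\|\le\|d_k\|\le C\|F_k\|$, so $\{x_k\}$ converges R-linearly. By continuity, $F$ vanishes at the limit. $\square$

**Remark 3.4** (Hypotheses) Condition (9) is hypothesis (72) of [9, Theorem 3.8], and the Jacobian bounds are (55) and (56) there. We cover the whole parameter range of the algorithm, including $\xi=\frac14$. We do not assume that the Jacobian is symmetric, that a level set is bounded, or that a solution exists.

The requirement that the iterates lie in $\Phi_1$ is also used in [9], in Lemma 3.6. By (7),

$$\|F_k\|^2\le\|F_0\|^2\prod_{i<k}(1+\eta_i)\le e^{\eta}\|F_0\|^2.$$

The requirement is therefore automatic if $\Phi_1$ contains $\{x:\|F(x)\|\le e^{\eta/2}\|F_0\|\}$, an enlarged level set of the kind used in [7].

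Suppose instead that $\Phi_1$ is only known to contain $\Omega=\{x:\|F(x)\|\le\|F_0\|\}$. If $\|F_k\|\to0$, then $x_k\in\Omega\subset\Phi_1$ for all large $k$. So Assumption 3.1 holds for every run that satisfies both the hypotheses and the conclusion of [9, Theorem 3.8]. Section 4 shows that, under this reading, the conclusion can fail.

**Remark 3.5** (Comparison of the proofs) For $\xi>\frac14$, the inequality of [6,8] already gives sufficient descent without eigenvalues. Making only that substitution in [9] leaves the summation and the successive bounds on $\vartheta_k$, $z_k$ and $t$. These bounds start from $|\vartheta_k|\le L\|s_k\|^2$. The derivation of that estimate uses $\nabla f=F$, which in general fails for $f=\frac12\|F\|^2$. Lemma 3.2 needs no estimate of $\vartheta_k$, so it holds whether $f$ is $\frac12\|F\|^2$ or a potential of $F$. It also supplies a descent constant independent of $k$, which the final step [9, (78)] requires.

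## 4 An example

The line search (7) allows $\|F_k\|$ to increase, so the iterates can leave $\Omega$, contrary to [9, Lemma 3.4]. We show that convergence can then be lost.

**Proposition 4.1** *Let $\xi=\frac3{10}$, $\gamma=-\frac1{30}$, $\sigma_1=\sigma_2=10^{-4}$ and $\eta_k=(k+1)^{-2}$, with any $\phi\ge0$ and $r\in(0,1)$. There are a smooth Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ and a point $x_0$ with the following properties. The set $\Omega$ is the closed unit disc, and $F(x)=5x$ for $\|x\|<\frac32$. Algorithm 2.1 generates an infinite sequence satisfying (9), but $\|F_k\|>5$ for all $k\ge1$.*

*Proof* **The map.** Write $x=(p,q)$, $H=\{p\le-2\}$ and $g(p)=6+\tanh(p+\frac{12}5)$. Then $5<g<7$ and $0<g'\le1$. We choose $F$ so that

$$F(x)=5x\ \ (\|x\|\le\tfrac32),\qquad F(x)=(g(p),0)\ \ (x\in H),\qquad \|F(x)\|>5\ \ (\|x\|>1).$$

To construct it, identify $\mathbb R^2$ with $\mathbb C$. Let $G(x)=5\psi(|x|)x/|x|$ and $G(0)=0$, where $\psi$ is smooth and nondecreasing, equals the identity on $[0,\frac32]$, and is constant on $[2,\infty)$. Let $\chi(p)\in[0,1]$ be smooth, equal to $1$ for $p\le-2$ and to $0$ for $p\ge-\frac32$. Put $F=G$ for $p\ge-\frac32$, and

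$$F=\exp\big((1-\chi)\log G+\chi\log g\big)\qquad\text{for }p<-1,$$

with $\arg G\in(\frac\pi2,\frac{3\pi}2)$. The two definitions agree on their overlap. The resulting map has bounded derivative and the three required properties.

**The first step.** Take $x_0=(\frac35,\frac45)$, so that $F_0=(3,4)$ and $\Omega$ is the closed unit disc. The step $\alpha_0=1$ passes (7), giving $x_1=(-\frac{12}5,-\frac{16}5)\in H$ and $F_1=(6,0)$. Formula (4) can be written as

$$\vartheta_k=(s_k-y_k)^T(F_k+F_{k+1}). \tag{10}$$

Hence $\vartheta_0=-54$, $z_0=y_0=(3,-4)$ and $s_0^Tz_0=7$. It follows that

$$d_1=-(6,0)-\tfrac{18}7\big(1+t(s_0,z_0)\big)(3,4),\qquad t(s_0,z_0)>0.$$

**The later steps.** We claim that, for all $k\ge1$,

$$x_k\in H,\qquad d_k=-a_k(1,w_k),\qquad a_k\ge\tfrac14\|F_k\|,\qquad |w_k|\ge2^{k-1}|w_1|>0. \tag{11}$$

This holds for $k=1$. Suppose it holds for $k$. The next step decreases $p$ by $\lambda=\alpha_ka_k>0$, so $x_{k+1}\in H$ and $y_k=(-\lambda',0)$ with $0<\lambda'\le\lambda$. By (10), $\vartheta_k\le0$, and so $z_k=y_k$. Now (6) gives

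$$d_{k+1}=D\big(F_{k+1};(1,w_k),(1,0)\big)=\|F_{k+1}\|\,\big(-t,\,(1-t)w_k\big),\qquad t=\xi+\frac{|\gamma|}{1+w_k^2}\in\left[\tfrac14,\tfrac13\right].$$

Since $(1-t)/t\ge2$, this proves (11). In particular, $\|F_k\|>5$ for all $k\ge1$.

**The step-length condition.** Let $k\ge1$. By (11), $\|F\|$ decreases along the ray from $x_k$ in the direction $d_k$, and $\|d_k\|\ge\frac14\|F_k\|>1$. If $\alpha\|d_k\|\le1/(k+1)$, the two terms subtracted in (7) total at most $17\cdot10^{-4}\eta_k<\eta_k\|F_k\|^2$, so (7) holds. Either $\alpha_k=1$ or $\alpha_k/r$ was rejected, and in both cases

$$\alpha_k\|d_k\|\ge\frac r{k+1}.$$

On the other hand,

$$\frac{|F_k^Td_k|}{\|d_k\|}=\frac{\|F_k\|}{\sqrt{1+w_k^2}}\le\frac{14}{2^k|w_1|}.$$

Since $2^k\ge k+1$, condition (9) holds with $c=r|w_1|/14$. $\square$

## 5 Conclusion

Under the step-length condition of [9], the ADLCG method converges linearly whenever its iterates eventually lie in an open convex set on which the Jacobian is bounded and uniformly positive definite. The proof uses an angle bound, a rescaling and a completed square, and it applies to any correction $y_k+\rho_ks_k$ with $\rho_k\ge0$. The example shows that control of the Jacobian near the initial level set alone does not suffice.

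## References

1. Babaie-Kafaki, S.: A survey on the Dai–Liao family of nonlinear conjugate gradient methods. RAIRO Oper. Res. **57**(1), 43–58 (2023)
2. Babaie-Kafaki, S.; Ghanbari, R.: A descent family of Dai–Liao conjugate gradient methods. Optim. Methods Softw. **29**(3), 583–591 (2014)
3. Babaie-Kafaki, S.; Kimiaei, M.; Aminifard, Z.: From a scalar to a matrix setting for the Dai–Liao parameter. arXiv:2607.17337 (2026)
4. Dai, Y.H.; Kou, C.X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**(1), 296–320 (2013)
5. Dai, Y.H.; Liao, L.Z.: New conjugacy conditions and related nonlinear conjugate gradient methods. Appl. Math. Optim. **43**(1), 87–101 (2001)
6. Hager, W.W.; Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**(1), 170–192 (2005)
7. Li, D.H.; Fukushima, M.: A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. SIAM J. Numer. Anal. **37**(1), 152–172 (1999)
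8. Narushima, Y.; Yabe, H.: Conjugate gradient methods based on secant conditions that generate descent search directions for unconstrained optimization. J. Comput. Appl. Math. **236**, 4303–4317 (2012)
9. Waziri, M.Y.; Ahmed, K.; Sabi'u, J.: A Dai–Liao conjugate gradient method via modified secant equation for system of nonlinear equations. Arab. J. Math. **9**, 443–457 (2020)
10. Wei, Z.; Li, G.; Qi, L.: New quasi-Newton methods for unconstrained optimization problems. Appl. Math. Comput. **175**(2), 1156–1188 (2006)
11. Zhang, J.Z.; Deng, N.Y.; Chen, L.H.: New quasi-Newton equation and related methods for unconstrained optimization. J. Optim. Theory Appl. **102**(1), 147–167 (1999)
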